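# Few-Shot Diffusion Models Pay Only for Their Principal Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A few-shot diffusion model keeps a pre-trained latent network fixed and fits a linear encoder and decoder to a small target dataset. In practice, this dataset is often smaller than the latent dimension $d$, so it does not even span the target subspace. We determine what can still be generated. Let $\lambda_1\ge\dots\ge\lambda_d$ be the latent covariance eigenvalues. For strongly log-concave latent distributions, we prove that the minimax squared Wasserstein error from $n$ target samples is, up to powers of $\log n$,
$$\rho_n=\sum_{j=1}^d\lambda_j\min\{1,j/n\}.$$
The rate has no factor of the latent or ambient dimension and holds for $n<d$. It is attained by reweighted score matching after a PCA step. For arbitrary log-concave latents, the same method has error $\widetilde O\big((\rho_n\sum_j\lambda_j)^{1/2}\big)$. Conversely, for every latent and ambient dimension at least $2d$, every method has error $\Omega(\sum_{j>n}\lambda_j)$. Hence the number of principal components governs the number of shots, even when PCA itself says nothing about the correct decoder.

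## 1 Introduction

Diffusion models can be adapted to a new concept from a handful of images. Yang et al. (2024) model this by writing the source and target data as $A_sZ$ and $A_{ta}Z$. Here $Z\in\mathbb R^d$ has a shared latent distribution, and $A_s,A_{ta}\in\mathbb R^{D\times d}$ have orthonormal columns. They freeze the latent network, fine-tune the matrix on $n_{ta}$ samples, and obtain a score error whose target term is of order $Dd^3/\sqrt{n_{ta}}$.

Their Table 1 compares the source and target exponents and arrives at $5$ to $8$ target samples, for latent dimensions between $22$ and $43$. These numbers point to a gap. So few samples leave most of the target subspace unseen, and the factor $Dd^3$ hides how much is lost. Even after the subspace is known, a rotation with order $d^2$ parameters remains to be fitted. This leads us to ask:

*Which property of the frozen latent distribution decides how many target samples are needed to generate the target distribution, and when can this number be smaller than $d$?*

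We measure generation error in the Wasserstein distance $W_2$. For log-concave latents, the answer is the covariance spectrum. If $k$ principal components carry most of the variance, then about $k$ samples are necessary and sufficient, up to logarithms and the dependence on the accuracy.

This is not a statement about estimating covariances. When the latent is isotropic and non-Gaussian, all decoders with the same range have the same covariance, although they can generate very different distributions. We show that learning this additional information costs almost nothing. Our results are as follows.

- For strongly log-concave latents, fine-tuning achieves squared error $\widetilde O(\rho_n)$. The bound is stable under pre-training error and under violations of the shared latent assumption (Theorem 4.2).
- For all log-concave latents, including uniform distributions on convex bodies, it achieves a dimension-free bound with a square-root loss (Theorem 4.3).
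- The rate $\rho_n$ is minimax optimal up to logarithms. Moreover, for each individual latent, no method recovers the variance beyond the first $n_{ta}$ components when $D\gg d$ (Theorems 5.1 and 5.2).

## 2 Related Work

**The error of transferred diffusion models.** Chen et al. (2023) analyze diffusion models on a linear subspace, and Yang et al. (2024) add the fine-tuning phase. Cheng et al. (2025) study transfer through a shared representation of conditions. Yu & Yu (2026) study the complementary problem, in which the encoder is frozen and the latent network is retrained. These guarantees carry polynomial factors of the dimensions or of the network size. Karimian et al. (2026) use the spectrum to decide how many directions a sampler must retain, which concerns truncation rather than sample size. We know of no previous dimension-free rate for fine-tuning a non-Gaussian latent.

**Learning a known shape.** Frieze et al. (1996) and Jia et al. (2023) learn affine images of a cube from polynomially many samples. Linear and effective-rank sample sizes are known for covariance matrices (Adamczak et al., 2010; Koltchinskii & Lounici, 2017). Linear sample sizes are also known for all one-dimensional marginals (Bartl & Mendelson, 2022). We reach this sample size for the whole distribution.

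**The tools.** We use the triangular transport inequality of Talagrand (1996) and Bogachev et al. (2005). Our likelihood analysis adapts the information arguments of Zhang (2006) and Bu et al. (2020). Products of staggered block matrices appear in Strang (2010). Lemma E.2 uses the stopped martingale idea of Eldan & Lehec (2014) and an estimate of Klartag & Lehec (2024). The packing in Theorem 5.2 is of the type used for principal subspaces by Vu & Lei (2013). The main new ingredient is a single coupling of the noise path that is accurate at every scale of the spectrum.

## 3 The Few-shot Model and the Fine-tuning Method

### 3.1 The Frozen Latent Distribution

Write $\gamma_s=\mathcal N(0,sI)$ and $p_s=p*\gamma_s$. The variance preserving process at time $t$ is a rescaling of this noising with $s=e^t-1$. Let $q$ be the latent distribution represented by the frozen network, and let $Vq$ be the law of $VZ$ for $Z\sim q$.

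**Assumption 3.1.** The distribution $q$ is centered and log-concave, with covariance $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The frozen network is its denoiser $\mathbf f(y,s)=\mathbb E[Z\mid Z+\sqrt s\,\xi=y]$.

Let $\mathrm{St}$ be the set of $D\times d$ matrices with orthonormal columns. For $V\in\mathrm{St}$, the few-shot model
$$\mathbf s_V(y,s)=\big(V\mathbf f(V^\top y,s)-y\big)/s$$
is the score of $(Vq)_s$, so it generates $Vq$.

We observe $n_{ta}=2n$ independent samples $X_1,\dots,X_{2n}$ from a target distribution $\mu$ with finite second moment. Define
$$\eta=\min_{A\in\mathrm{St}}W_2(\mu,Aq).$$
If $\mu=A_{ta}q_z$ for a true latent $q_z$, then $\eta$ is at most the pre-training error $\min_{U\in O(d)}W_2(Uq,q_z)$.

**Notations.** The vector $\xi$ is an independent standard Gaussian, and $c,C$ are universal positive constants. We write $g=\log(3n)$, $\rho=\rho_n$ and $\tau_k=\sum_{j>k}\lambda_j$. For every $k$,
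$$\max\{\tau_n,\ \mathrm{tr}\,\Sigma/n\}\le\rho_n\le\tau_k+(k/n)\,\mathrm{tr}\,\Sigma,\qquad \rho_{2n}\ge\rho_n/2.\tag{1}$$

### 3.2 The Multiscale Score Matching Objective

The method has one parameter $\kappa\ge1$.

**The PCA step.** Let $F\in\mathrm{St}$ consist of the top $d$ eigenvectors of $\widehat C=\frac1n\sum_{i\le n}X_iX_i^\top$, in order, with ties broken arbitrarily. If $\lambda_1\le\rho/n$, output $\widehat V=F$. Otherwise, put $a_\ell=4^{-\ell}\lambda_1$ and let $L\ge1$ be the first index with $a_L\le\rho/n$.

**The candidate rotations.** For $1\le\ell\le L$, define
$$\mathcal I_\ell=\{j:a_\ell<\lambda_j\le4a_\ell\},\qquad \mathcal J_\ell=\{j:2a_\ell<\lambda_j\le8a_\ell\}.$$
Let $\mathcal I_{L+1}$ and $\mathcal J_{L+1}$ contain the remaining indices of the respective partitions.

The family $\mathcal B$ consists of the products $B=UU'$, where $U$ is block diagonal for $(\mathcal I_\ell)$ and $U'$ is block diagonal for $(\mathcal J_\ell)$. Block $L+1$ of each factor is the identity. Every other block, of size $h$, ranges over a fixed $1/n$-net of $O(h)$ in operator norm with at most $(3n)^{h^2}$ elements.

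**The fine-tuning step.** Put $s_\ell=16\kappa a_\ell$ and $w(s)=\frac12\sum_{m=1}^Ls_m\mathbf 1\{s_m\le s\}$. Output a minimizer $\widehat V=F\widehat B$, over $V\in F\mathcal B$, of
$$\sum_{i>n}\int_0^\infty w(s)\,\mathbb E_\xi\big\|\mathbf s_V(X_i+\sqrt s\,\xi,s)+\xi/\sqrt s\big\|^2ds=\sum_{i>n}\sum_{m=1}^Ls_m\,\mathrm{KL}\big(\mathcal N(X_i,s_mI)\,\|\,(Vq)_{s_m}\big).\tag{2}$$
The equality is the relative de Bruijn identity (Verdú, 2010): the divergence at noise $s$ is half the integral over $[s,\infty)$ of the mean squared score difference. Thus (2) is the usual denoising objective, with early stopping at $s_L$ and weight comparable to $\min\{s,s_1\}$.

## 4 Few-shot Diffusion Models Have a Dimension-free Generation Error

We first consider latents that are strongly log-concave after whitening. This condition places no restriction on $\lambda_1/\lambda_d$ and requires no smoothness.

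**Assumption 4.1.** The function $-\log q(z)-\frac1{2\kappa}z^\top\Sigma^{-1}z$ is convex, with the value $+\infty$ allowed.

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, for all $n\ge1$, all $D\ge d$ and every target $\mu$,*
$$\mathbb E\,W_2^2(\widehat Vq,\mu)\le C\,(\kappa\rho_n+\eta^2)\log^3(3n).$$

Strong convexity can be removed by raising the noise levels.

**Theorem 4.3.** *Under Assumption 3.1 alone, the choice $\kappa=(\mathrm{tr}\,\Sigma/\rho_n)^{1/2}$ gives*
$$\mathbb E\,W_2^2(\widehat Vq,\mu)\le C\,\big(\sqrt{\rho_n\,\mathrm{tr}\,\Sigma}+\eta^2\big)\log^5(3n).$$

*Remark 4.4 (The need for a shape assumption).* The rate $\rho_n$ fails for general latents. Let $d=1$, and put masses $\frac14\pm2\epsilon$ at $\pm1$ and $\frac14\mp\epsilon$ at $\pm2$. This centered law and its reflection have KL divergence $O(\epsilon^2)$ and squared Wasserstein distance at least $\epsilon$. Le Cam's method with $\epsilon=c/\sqrt n$ gives error $\Omega(n^{-1/2})$, whereas $\rho_n=O(1/n)$.

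### 4.1 Discussion on the Generation Error

**The number of shots.** Let $\eta=0$, and let $k(\epsilon)$ be the least $k$ with $\tau_k\le\epsilon\,\mathrm{tr}\,\Sigma$. By (1), $2\lceil k(\epsilon)/\epsilon\rceil$ samples make the relative error $W_2^2/\mathrm{tr}\,\Sigma$ at most $\widetilde O(\kappa\epsilon)$ in Theorem 4.2, and $\widetilde O(\sqrt\epsilon)$ in Theorem 4.3.

Table 1: Upper bounds from Theorem 4.2 for bounded $\kappa$, up to logarithms and constants depending on $\alpha$.

| Spectrum | $\lambda_j=1$ | $\lambda_j=j^{-\alpha}$, $1<\alpha<2$ | $\lambda_j=j^{-\alpha}$, $\alpha\ge2$ |
|---|---|---|---|
| Relative error | $d/n$ | $n^{1-\alpha}$ | $1/n$ |
| Samples for relative error $\epsilon$ | $d/\epsilon$ | $\epsilon^{-1/(\alpha-1)}$ | $1/\epsilon$ |

**The comparison with a single likelihood bound.** A direct approach would keep $k$ components, bound one divergence by $k^2/n$, and apply a transport inequality. It would give at best $\lambda_1k^2/n+\tau_k$, because every parameter is charged the largest variance. For $\lambda_j=j^{-2}$ and large $d$, this is $n^{-1/3}$, while Theorem 4.2 gives $\widetilde O(1/n)$.

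**Proof sketch.** The first step shows that $F\mathcal B$ contains a decoder with error $O(\rho+\eta^2)$. Let $k_m$ be the number of eigenvalues above $a_m$. Because of the block structure, the first $k_m$ coordinates of $BZ$ depend on only $O(k_{m+1}^2)$ parameters.

The second step applies the chain rule to (2). At noise $s_m$, the marginal on these coordinates is fitted at the price of these parameters alone. The other coordinates involve more parameters, but the noise limits how much they can overfit.

The third step turns the separate marginal bounds into one coupling. We reveal the noise path from coarse to fine, admit block $\mathcal I_m$ at noise $s_m$, and couple two paths by their triangular maps. Each increment is then controlled by the divergence at its own scale.

## 5 The Principal Components Cannot Be Avoided

In this section, an estimator may know $q$ and may output any distribution $\widehat p$ from $n$ samples of $Aq$.

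**Theorem 5.1.** *For every centered latent $q$ with covariance $\Sigma$, log-concave or not, and every estimator,*
$$\sup_{A\in\mathrm{St}}\mathbb E\,W_2^2(\widehat p,Aq)\ge\tfrac14(1-d/D)\,\tau_n .$$

**Theorem 5.2.** *Fix $\lambda_1\ge\dots\ge\lambda_d>0$, $n\ge1$ and $D\ge2d$. There is a centered latent $q$ that satisfies Assumption 4.1 with $\kappa=2$ for its own covariance, has $j$-th covariance eigenvalue at most $\lambda_j$, and for every estimator satisfies*
$$\sup_{A\in\mathrm{St}}\mathbb E\,W_2^2(\widehat p,Aq)\ge c\,\rho_n/\log(3n).$$

### 5.1 Discussion on the Lower Bounds

**The optimal rate.** Since $\rho_n$ is monotone in the spectrum, Theorems 4.2 and 5.2 identify the minimax rate on this class up to logarithms. For $\lambda_j=j^{-\alpha}$ with $1<\alpha\le2$, $d\ge4n$ and $D\ge2d$, Theorem 5.1 already matches Theorem 4.2 for each individual latent with bounded $\kappa$.

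**The meaning of five shots.** When $D\ge2d$, relative error $\epsilon$ requires at least $k(8\epsilon)$ samples. In the linear model, five samples can therefore be accurate at $d=43$ only if five components carry most of the variance. Additional source data cannot change this.

## 6 Conclusion

For log-concave latents, the number of samples needed to fine-tune a frozen diffusion model is governed by the number of principal components. Under strong log-concavity, the optimal error is $\sum_j\lambda_j\min\{1,j/n\}$ up to logarithms.

**Future work and limitation.** We do not know whether the square root in Theorem 4.3 is necessary. The results are statistical: $\mathcal B$ can be exponentially large, and we claim neither an efficient search nor the same rate for the uniformly weighted objective. We also assume that the frozen network is an exact denoiser of a log-concave law. Whether $\widetilde O(d)$ samples give fixed accuracy for every latent in the unit ball remains open.

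## References

Adamczak, R., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.

Araki, H. and Yamagami, S. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.*, 1981.

Bartl, D. and Mendelson, S. Structure preservation via the Wasserstein distance. arXiv:2209.07058, 2022.

Bogachev, V., Kolesnikov, A., and Medvedev, K. Triangular transformations of measures. *Sb. Math.*, 2005.

Bu, Y., Zou, S., and Veeravalli, V. Tightening mutual information-based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.

Cheng, Z., Xie, T., Zhang, S., and Zhang, C. Provable sample-efficient transfer learning conditional diffusion models via representation learning. arXiv:2502.04491, 2025.

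Eldan, R. and Lehec, J. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

Frieze, A., Jerrum, M., and Kannan, R. Learning linear transformations. *FOCS*, 1996.

Jia, H., Kothari, P., and Vempala, S. Beyond moments: Robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289, 2023.

Karimian, R., Mohades, A., and Lederer, J. How many directions must a truncated diffusion sampler retain? Matching bounds under power-law spectra. arXiv:2610.10640, 2026.

Klartag, B. and Lehec, J. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.

Koltchinskii, V. and Lounici, K. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

Saumard, A. and Wellner, J. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 2014.

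Strang, G. Fast transforms: Banded matrices with banded inverses. *PNAS*, 2010.

Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

Vu, V. and Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.

Yang, R., Jiang, B., Chen, C., Jin, R., Wang, B., and Li, S. Few-shot diffusion models escape the curse of dimensionality. *NeurIPS*, 2024.

Yu, Y. and Yu, L. On the limits of latent reuse in diffusion models. arXiv:2605.13448, 2026.

Zhang, T. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

## Appendix

Write $\mathrm{MI}$ for mutual information and $\mathrm{Bh}(p,p')=-\log\int\sqrt{pp'}$ for the Bhattacharyya divergence. Write $p\in\mathrm{LC}(\Lambda)$ if $-\log p(x)-\frac12x^\top\Lambda^{-1}x$ is convex. We use five standard facts.

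- **(F1)** For matrices of equal size, $\|(SS^\top)^{1/2}-(TT^\top)^{1/2}\|_F\le\sqrt2\|S-T\|_F$ (Araki & Yamagami, 1981).
- **(F2)** If $\Xi\succeq sI$, joint convexity gives $\mathrm{KL}(\alpha*\mathcal N(0,\Xi)\|\beta*\mathcal N(0,\Xi))\le W_2^2(\alpha,\beta)/(2s)$. In particular, $\mathrm{MI}(X;X+\sqrt s\xi\mid M)\le\mathbb E\|X\|^2/(2s)$ when $\xi$ is independent of $(X,M)$.
- **(F3)** The class $\mathrm{LC}(\Lambda)$ increases with $\Lambda$. Taking a marginal restricts $\Lambda$, and convolving with $\mathcal N(0,\Xi)$ replaces $\Lambda$ by $\Lambda+\Xi$ (see Saumard & Wellner, 2014). If $\beta\in\mathrm{LC}(sI)$, Talagrand's inequality gives $W_2^2(\alpha,\beta)\le2s\,\mathrm{KL}(\alpha\|\beta)$.
- **(F4)** $\mathrm{KL}(r\|p)+\mathrm{KL}(r\|p')\ge2\,\mathrm{Bh}(p,p')$, with equality for $r\propto\sqrt{pp'}$.
- **(F5)** $\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid M)\|\beta)=\mathrm{MI}(M;Y)+\mathrm{KL}(\mathrm{Law}(Y)\|\beta)$.

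If $\lambda_1\le\rho/n$, then $\mathrm{tr}\,\Sigma\le n\lambda_1+\tau_n\le2\rho$. Both upper bounds then follow from $W_2(Fq,\mu)\le2\sqrt{\mathrm{tr}\,\Sigma}+\eta$. In Appendices A–C we assume $\lambda_1>\rho/n$, so that $\rho/(4n)<a_L\le\rho/n$.

The superscripts $\ell$, $<\ell$ and $\le\ell$ select coordinates or marginals according to the partition $(\mathcal I_\ell)$. Shorter vectors are padded with zeros. Empty blocks contribute nothing.

## A The Proof of the Properties of the Candidate Family

Let $\Lambda$ be the diagonal matrix equal to $s_\ell$ on $\mathcal I_\ell$, for $\ell\le L+1$.

**Lemma A.1.** *The following statements hold.*

*(a) $L\le Cg$, $k_L\le5n$, and $\sum_{j\in\mathcal J_{L+1}}\lambda_j\le3\rho$.*

*(b) As $B$ ranges over $\mathcal B$, its submatrix of rows in $\mathcal I_1\cup\dots\cup\mathcal I_\ell$ takes at most $e^{K_\ell}$ values, where $\sum_{\ell\le L+1}a_\ell K_\ell\le Cgn\rho$.*

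*(c) Every $B\in\mathcal B$ satisfies $B\Sigma B^\top\preceq16\Sigma$ and $\kappa B\Sigma B^\top\preceq\Lambda$.*

*(d) For $p=Bq$, we have $W_2^2(p,p^{\le L}_{s_L})\le C\kappa\rho$.*

**Proof.** (a) The bound on $L$ follows from $\rho\ge\lambda_1/n$. Next, $\rho\ge\tau_n\ge a_L(k_L-n)$ gives $k_L\le5n$. The last sum is at most $2na_L+\tau_n\le3\rho$.

(b) These rows depend only on the first $\ell$ blocks of $U$ and the first $\ell+1$ blocks of $U'$. We can therefore take $K_\ell=2gk_{\min\{\ell+1,L\}}^2$. Since $k_L\le5n$,
$$\sum_{\ell\le L}a_\ell k_\ell^2\le\sum_{j\le k_L}2j\sum_{\ell:a_\ell<\lambda_j}a_\ell\le\frac83\sum_{j\le k_L}j\lambda_j\le14n\rho .$$

(c) Eigenvalues within a rotated block differ by a factor of at most $4$. Thus $U'\Sigma U'^\top\preceq4\Sigma$ and $U\Sigma U^\top\preceq4\Sigma$. Also $4\kappa\Sigma\preceq\Lambda$, and $U$ commutes with $\Lambda$.

(d) Since $\mathcal I_{L+1}\subset\mathcal J_{L+1}$, deleting the last block costs at most $48\rho$ by (a) and (c). Adding the noise costs $s_Lk_L\le80\kappa\rho$. ∎

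**Lemma A.2.** *Let $\zeta=\min_{B\in\mathcal B}W_2^2(\mu,FBq)$. Then $\mathbb E\zeta\le C(\rho+\eta^2)$.*

**Proof.** Let $A$ attain $\eta$, and put $e=\|F\Sigma^{1/2}F^\top-A\Sigma^{1/2}A^\top\|_F^2$.

*Step 1: $\mathbb Ee\le C(\rho+\eta^2)$.* Take independent pairs $(X_i,Z_i)$ with $Z_i\sim q$ and $\mathbb E\|X_i-AZ_i\|^2=\eta^2$. Let $\widehat\Sigma=\frac1n\sum_{i\le n}Z_iZ_i^\top$. By the Hoffman–Wielandt inequality, $F\Sigma^{1/2}F^\top$ is closest to $\widehat C^{1/2}$ among symmetric matrices with its spectrum. Together with (F1), this gives
$$\mathbb Ee\le4\,\mathbb E\|\widehat C^{1/2}-A\Sigma^{1/2}A^\top\|_F^2\le16\eta^2+8\,\mathbb E\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2 .$$
By (F1), deleting the coordinates $j>n$ changes each square root by at most $2\tau_n$ in expected squared norm. So we may bound the last term assuming $d\le n$.

Put $\Delta=\widehat\Sigma-\Sigma$. Let $R$ be lower triangular, with $R_{ij}=\Delta_{ij}/\sqrt{\lambda_j}$ for $i>j$ and $R_{jj}=\Delta_{jj}/(2\sqrt{\lambda_j})$. Then
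$$(\Sigma^{1/2}+R)(\Sigma^{1/2}+R)^\top=\widehat\Sigma+RR^\top .$$
Apply (F1) to the pair $\Sigma^{1/2}+R$, $\Sigma^{1/2}$ and to the pair $[\widehat\Sigma^{1/2},R]$, $[\widehat\Sigma^{1/2},0]$. We obtain $\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2\le8\|R\|_F^2$. Log-concave variables have bounded kurtosis, so $\mathbb E\Delta_{ij}^2\le C\lambda_i\lambda_j/n$. Hence $\mathbb E\|R\|_F^2\le C\sum_{i\le n}i\lambda_i/n\le C\rho$.

*Step 2: the two spectral flags nearly interlace.* For $0\le\ell\le L$, let $P_\ell$ project onto the columns of $F$ with $\lambda_j>a_\ell$. Let $Q_\ell$ project onto the columns of $A$ with $\lambda_j>2a_\ell$. Put $e_0=0$ and
$$e_\ell=\|P_{\ell-1}(I-Q_\ell)\|_F^2+\|(I-P_\ell)Q_\ell\|_F^2 .$$
Complete the columns of $F$ and $A$ to orthonormal bases $(f_i)$ and $(v_j)$, and set $\lambda_j=0$ for $j>d$. Then
$$e=\sum_{i,j}(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2\langle f_i,v_j\rangle^2 .$$
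The number $e_\ell$ is the sum of $\langle f_i,v_j\rangle^2$ over pairs with $\lambda_i>4a_\ell$, $\lambda_j\le2a_\ell$, or with $\lambda_i\le a_\ell$, $\lambda_j>2a_\ell$. In both cases, the larger eigenvalue exceeds $2a_\ell$ and twice the smaller one. Summing the geometric series for each pair gives $\sum_\ell a_\ell e_\ell\le Ce$.

*Step 3: rounding to exact interlacing.* Let $E=P_\ell-P_{\ell-1}$ and $G=P_{\ell-1}+EQ_\ell E$. Write $Q_\ell-G$ in blocks for the projections $P_{\ell-1},E,I-P_\ell$. Its first and last block rows have total squared norm $e_\ell$, and its central block vanishes. By symmetry, $\|Q_\ell-G\|_F^2\le2e_\ell$.

The eigenvalues of $G$ are $1$ on the range of $P_{\ell-1}$, lie in $[0,1]$ on the range of $E$, and are $0$ elsewhere. Hence a projection $R_\ell$ nearest to $G$, among those with the rank of $Q_\ell$, can be chosen with $P_{\ell-1}\preceq R_\ell\preceq P_\ell$. It satisfies $\|R_\ell-Q_\ell\|_F^2\le8e_\ell$. Set $R_0=0$.

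Choose the orthogonal blocks of $U$ so that, for each $\ell\le L$, the columns of $FU$ with $\lambda_j>2a_\ell$ span the range of $R_\ell$. The $\mathcal J_\ell$ columns of $FU$ and of $A$ then span the ranges of $R_\ell-R_{\ell-1}$ and $Q_\ell-Q_{\ell-1}$.

Two frames with principal angles $\vartheta_i$ can be aligned with squared error $\sum_i2(1-\cos\vartheta_i)$. This is at most $\sum_i2\sin^2\vartheta_i$, the squared distance between their projections. We can thus choose block $\ell$ of $U'$ to align these frames with squared error at most $16(e_\ell+e_{\ell-1})$. Since $\lambda_j\le8a_\ell$ on $\mathcal J_\ell$, Lemma A.1(a) gives
$$\|(FUU'-A)\Sigma^{1/2}\|_F^2\le Ce+12\rho .$$
Rounding to the nets moves $UU'$ by at most $2/n$ in operator norm, and $4\,\mathrm{tr}\,\Sigma/n^2\le4\rho$. Finally, $W_2(FBq,Aq)\le\|(FB-A)\Sigma^{1/2}\|_F$, which proves the lemma. ∎

## B The Proof of the Multiscale Transport Inequality

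For $p=Bq$, let $p_s^\ell(\cdot\mid y^{<\ell})$ be the conditional law of block $\ell$ under $p_s$. Define
$$H(p)=\sum_{m=1}^Ls_m\,\mathbb E_{Y\sim p_{s_m}}\mathrm{KL}\big(p^m_{s_m}(\cdot\mid Y^{<m})\,\|\,\gamma_{s_m}\big).$$

**Proposition B.1.** *Let $p=Bq$ and $p'=B'q$ with $B,B'\in\mathcal B$. Put $b_m=\mathrm{Bh}(p_{s_m}^{\le m},p'^{\le m}_{s_m})$. Then*
$$W_2^2\big(p_{s_L}^{\le L},p'^{\le L}_{s_L}\big)\le48L\sum_{m=1}^Ls_mb_m+8H(p)+8H(p').$$
*Under Assumption 4.1, the last two terms can be omitted.*

**Proof.** Let $X\sim p$, let $\beta$ be an independent Brownian motion, and put $Y_m=X+\beta_{s_m}$. Define
$$\Delta_m=Y_m^{<m}-Y_{m-1}^{<m},\qquad N_m=Y_m^m,\qquad\omega_m=(\Delta_m,N_m),$$
where $\Delta_1$ is empty. Then $Y_m^{\le m}=\omega_1+\dots+\omega_m$.

The increments $\Delta_i\sim\gamma_{3s_i}$, $i\le m$, are independent of one another and of $Y_m$. A linear change of variables with determinant one shows that $(\omega_1,\dots,\omega_m)$ has density
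$$p_{s_m}^{\le m}(\omega_1+\dots+\omega_m)\prod_{i\le m}\gamma_{3s_i}(\Delta_i).\tag{3}$$
The Gaussian factors are the same for $p'$. Hence the two densities (3) have Bhattacharyya divergence exactly $b_m$.

The negative logarithm of (3) is smooth with bounded Hessian. By log-concavity of $p^{\le m}_{s_m}$, this Hessian dominates the quadratic form $\|\Delta_m\|^2/(3s_m)$. Under Assumption 4.1, Lemma A.1(c) and (F3) give $p^{\le m}_{s_m}\in\mathrm{LC}(\Lambda+s_mI)$, with $\Lambda$ restricted to these coordinates. Since $N_m$ is block $m$ of $\omega_1+\dots+\omega_m$, the Hessian then dominates $\|\omega_m\|^2/(3s_m)$.

Generate the two paths $\omega,\omega'$ by applying their triangular maps (Lemma E.1) to one standard Gaussian vector. Use the order $N_1,\Delta_2,N_2,\dots,\Delta_L,N_L$. An initial segment of a triangular map is the triangular map of the corresponding marginal. Lemma E.1 therefore applies for every $m$ to this single coupling, and gives
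$$\mathbb E\|\Delta_m-\Delta_m'\|^2\le24s_mb_m .$$
Under Assumption 4.1, the same bound holds for $\omega_m-\omega'_m$. Summing over $m$ with Cauchy–Schwarz proves that case.

In general, (3) shows that the conditional law of $N_m$ given the preceding coordinates is $p^m_{s_m}(\cdot\mid Y_m^{<m})$. Let $G_m$ be the Gaussian input for this block. Applying Lemma E.1 conditionally, with $P=\gamma_{s_m}$, gives
$$\sum_m\mathbb E\|N_m-\sqrt{s_m}G_m\|^2\le2H(p).$$
The same holds for $p'$, with the same $G_m$. The vectors $N_m-N'_m$ occupy disjoint blocks, so their sum has mean squared norm at most $4H(p)+4H(p')$. Adding the increments $\Delta_m-\Delta'_m$ completes the proof. ∎

## C The Proof of the Generation Error Bounds

### C.1 The Minimizer Fits Every Leading Marginal

Condition on the first $n$ samples. Let $B^*$ attain $\zeta$, and put $p^*=B^*q$, $p=\widehat Bq$ and $\nu=F^\top\mu$. Then $W_2^2(\nu,p^*)\le\zeta$ and
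$$W_2(\widehat Vq,\mu)\le W_2(p,p^*)+\sqrt\zeta.\tag{4}$$

Let $\iota$ be an independent uniform index in $\{n+1,\dots,2n\}$. Put $X=F^\top X_\iota\sim\nu$ and $Y_m=X+\sqrt{s_m}\xi$. Let $\theta_\ell$ be the submatrix of $\widehat B$ from Lemma A.1(b). It determines $p^{\le\ell}$. Since the samples are independent,
$$\mathrm{MI}(\theta_\ell;X)\le\frac1n\sum_{i>n}\mathrm{MI}(\theta_\ell;X_i)\le\frac{K_\ell}n .$$
By (F5) and (F2), for every noise covariance $\Xi\succeq sI$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^{\le\ell}+\Xi^{1/2}\xi\mid\theta_\ell)\,\|\,p^{*\le\ell}*\mathcal N(0,\Xi)\big)\le\frac{K_\ell}n+\frac\zeta{2s}.\tag{5}$$

The component of the data orthogonal to $F$ contributes the same amount to (2) for every candidate. Comparing $\widehat B$ with $B^*$ therefore gives
$$\sum_{m=1}^Ls_m\,\mathbb E\log\frac{p^*_{s_m}(Y_m)}{p_{s_m}(Y_m)}\le0.\tag{6}$$
All log densities here grow at most quadratically, so the expectations are finite. Split the $m$-th log ratio into the marginal term for blocks $\le m$ and the conditional terms for blocks $\ell=m+1,\dots,L+1$.

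**The marginal term.** Let $r_m=\mathrm{Law}(Y_m^{\le m}\mid\theta_m)$, and let $b_m$ be as in Proposition B.1 for $p,p^*$. By (F4) and (5), the expectation of this term is
$$\mathbb E\,\mathrm{KL}(r_m\|p_{s_m}^{\le m})-\mathbb E\,\mathrm{KL}(r_m\|p_{s_m}^{*\le m})\ge2\,\mathbb Eb_m-\frac{2K_m}n-\frac\zeta{s_m}.$$

**The conditional terms.** Given $M=(\theta_\ell,Y_m^{<\ell})$, the density $p^\ell_{s_m}(\cdot\mid Y_m^{<\ell})$ is fixed. By nonnegativity of KL, the expectation of term $\ell$ is at least $-T_{m\ell}$, where
$$T_{m\ell}=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_m^\ell\mid M)\,\|\,p^{*\ell}_{s_m}(\cdot\mid Y_m^{<\ell})\big).$$

Substituting into (6) and using Lemma A.1(b), we obtain
$$\sum_{m=1}^Ls_m\mathbb Eb_m\le Cg(\kappa\rho+\zeta)+\sum_{m<\ell\le L+1}s_mT_{m\ell}.\tag{7}$$

### C.2 The Proof of Theorem 4.2

Fix $m<\ell$. Let $\Xi$ equal $s_m$ on blocks $<\ell$ and $s_\ell$ on block $\ell$. Let $\alpha=\mathrm{Law}(X^\ell\mid M)*\gamma_{s_\ell}$. Let $\beta$ be the conditional law of block $\ell$ under $p^{*\le\ell}*\mathcal N(0,\Xi)$, given that the earlier blocks equal $Y_m^{<\ell}$.

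The chain rule and (5) give $\mathbb E\,\mathrm{KL}(\alpha\|\beta)\le K_\ell/n+\zeta/(2s_\ell)$. Since $p^*\in\mathrm{LC}(\Lambda)$, (F3) gives $\beta\in\mathrm{LC}(2s_\ell I)$. Thus $W_2^2(\alpha,\beta)\le4s_\ell\,\mathrm{KL}(\alpha\|\beta)$.

The two laws in $T_{m\ell}$ are $\alpha$ and $\beta$ convolved with $\gamma_{s_m-s_\ell}$, and $s_m-s_\ell\ge\frac34s_m$. By (F2),
$$s_mT_{m\ell}\le3\,(s_\ell K_\ell/n+\zeta).$$
By Lemma A.1, the right side of (7) is at most $Cg^2(\kappa\rho+\zeta)$. Proposition B.1 and Lemma A.1(d) now give $\mathbb EW_2^2(p,p^*)\le Cg^3(\kappa\rho+\zeta)$. Apply (4), average over the first $n$ samples, and use Lemma A.2. ∎

### C.3 The Proof of Theorem 4.3

**The term $H$.** For $B\in\mathcal B$ and $m\le L$, block $m$ of $Bq$ is centered and log-concave. It has dimension at most $5n$ and covariance at most $16a_mI$. Apply Lemma E.2 to this block, conditioning on the earlier noisy blocks. By (F2), the mutual information in that lemma is at most $\mathrm{tr}\,\Sigma/(2s_m)$. Since $a_m/n\le\rho$, summing over $m$ gives
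$$H(Bq)\le Cg^3(\mathrm{tr}\,\Sigma/\kappa+\rho).\tag{8}$$

**The terms $T_{m\ell}$.** Fix $m$ and write $s=s_m$. The conditional form of (F5) gives
$$T_{m\ell}=\mathrm{MI}(\theta_\ell;Y_m^\ell\mid Y_m^{<\ell})+\mathbb E\,\mathrm{KL}\big(\nu^\ell_s(\cdot\mid Y_m^{<\ell})\,\|\,p_s^{*\ell}(\cdot\mid Y_m^{<\ell})\big).$$
By the chain rule, the second terms sum over $\ell$ to at most $\mathrm{KL}(\nu_s\|p_s^*)\le\zeta/(2s)$. The first term is at most
$$\mathrm{MI}(M;Y_m^\ell)\le S_\ell:=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y_m^\ell\mid M)\|\gamma_s).$$
For the last block, (F2) and Lemma A.1 give $sS_{L+1}\le\frac12\mathbb E\|X^{L+1}\|^2\le\zeta+48\rho$.

For $\ell\le L$, couple $X^*\sim p^*$ optimally with $X$, independently of the other variables given $X$. Use (F2) with half of the noise, then the triangle inequality, then Talagrand's inequality for $\gamma_{s/2}$. This yields
$$sS_\ell\le2\,\mathbb E\|X^\ell-X^{*\ell}\|^2+2s\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^{*\ell}\mid M)*\gamma_{s/2}\,\|\,\gamma_{s/2}\big).$$
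For a fresh Gaussian $\xi'$, the chain rule and (F2) give
$$\mathrm{MI}\big(X^{*\ell};M,X^{*\ell}+\sqrt{s/2}\,\xi'\big)\le\frac{K_\ell}n+\frac{\mathbb E\|X\|^2}{2s}+\frac{\mathrm{tr}\,\Sigma}s\le\frac{K_\ell}n+\frac{2(\mathrm{tr}\,\Sigma+\zeta)}s .$$
Lemma E.2 therefore implies
$$sS_\ell\le2\,\mathbb E\|X^\ell-X^{*\ell}\|^2+Cg^2a_\ell\Big(\frac{K_\ell+1}n+\frac{\mathrm{tr}\,\Sigma+\zeta}{s_m}\Big).$$
Since $\sum_{\ell>m}a_\ell/s_m\le1/\kappa\le1$, we conclude that
$$\sum_{\ell>m}s_mT_{m\ell}\le Cg^3(\rho+\mathrm{tr}\,\Sigma/\kappa+\zeta).$$

Combining this with (7), (8), Proposition B.1 and Lemma A.1(d) gives
$$\mathbb EW_2^2(p,p^*)\le Cg^5(\kappa\rho+\mathrm{tr}\,\Sigma/\kappa+\zeta).$$
The stated $\kappa$ is at least $1$ and balances the first two terms. Inequality (4) and Lemma A.2 finish the proof. ∎

## D The Proof of the Lower Bounds

**Proof of Theorem 5.1.** We may assume $n<d$. Draw $A$ uniformly from $\mathrm{St}$, and reveal the latent samples $Z_i$ as well as $AZ_i$. Let $S$ be the span of the $Z_i$, with dimension $r\le n$. Let $A'$ be a conditionally independent copy of $A$ given these data.

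The two matrices agree on $S$. On $S^\perp$, they are independent uniform isometries into $(AS)^\perp$. Hence, for each $z$, conditionally on the data,
$$\mathbb E\,\mathrm{dist}^2(Az,\mathrm{range}\,A')=\frac{D-d}{D-r}\|P_{S^\perp}z\|^2 .$$
The measure $A'q$ is supported on the range of $A'$, and $\mathrm{tr}(P_{S^\perp}\Sigma)\ge\tau_n$. Thus $\mathbb EW_2^2(Aq,A'q)\ge(1-d/D)\tau_n$. The pairs $(\widehat p,A)$ and $(\widehat p,A')$ have the same law, so the triangle inequality bounds the left side by $4\,\mathbb EW_2^2(\widehat p,Aq)$. ∎

**Proof of Theorem 5.2.** We have
$$\rho_n\le\tau_n+(1+\log n)\max_{k\le\min\{n,d\}}\lambda_kk^2/n .$$
Theorem 5.1 with $q=\mathcal N(0,\Sigma)$ gives the lower bound $\tau_n/8$. It remains to find, for each $k\le\min\{n,d\}$, an admissible latent with risk at least $c\lambda_kk^2/n$.

*The case $k\ge2$.* Put $h=\lfloor k/2\rfloor$. Let $q$ be Gaussian with covariance $\mathrm{diag}(\lambda_kI_h,\frac{\lambda_k}4I_h,\frac{\lambda_d}4I_{d-2h})$. Rotating the first $2h$ coordinates produces on them the covariance $\frac{\lambda_k}4(I+3\Pi)$, for any projection $\Pi$ of rank $h$. For two such targets, the Gaussian formulas and (F1) give
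$$\mathrm{KL}=\tfrac9{16}\|\Pi-\Pi'\|_F^2,\qquad W_2^2\ge\tfrac{\lambda_k}8\|\Pi-\Pi'\|_F^2 .$$
Let $\Pi_G$ project onto the graph of an $h\times h$ matrix $G$. Then
$$\|\Pi_G-\Pi_{G'}\|_F^2=2\|(I+G'G'^\top)^{-1/2}(G-G')(I+G^\top G)^{-1/2}\|_F^2 .$$
When both operator norms are at most $1$, this is within a factor $2$ of $\|G-G'\|_F^2$.

At least half of all $h\times h$ sign matrices have operator norm at most $C\sqrt h$. A Hamming ball of radius $h^2/4$ contains at most a fraction $e^{-h^2/8}$ of all sign matrices. We can therefore select at least $\max\{2,e^{h^2/8}/2\}$ matrices with this norm bound and pairwise Hamming distance at least $h^2/4$. Scale them by $c/\sqrt n$.

For small $c$, the scaled matrices have operator norm at most $1$. The $n$-sample KL divergences are then a small multiple of the logarithm of the number of hypotheses. The squared Wasserstein separations are at least $c'\lambda_kh^2/n$. Fano's inequality, or Le Cam's when there are two hypotheses, gives the claim.

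*The case $k=1$.* Fix a nonzero, odd, smooth, compactly supported $u$ with $\int xu\,d\gamma_1=0$. Let $Z_1/\sqrt{\lambda_1}$ have density $(1+\epsilon u)\gamma_1$, where $\epsilon=c/\sqrt n$. Let the other coordinates be independent Gaussians with variances $\lambda_j$.

This latent is centered, has covariance $\Sigma$, and satisfies Assumption 4.1 with $\kappa=2$ for small $c$. Reflecting the first coordinate replaces $\epsilon$ by $-\epsilon$. The two laws have KL divergence $O(\epsilon^2)$. Testing against the Lipschitz function $u$ shows $W_2\ge c'\epsilon\sqrt{\lambda_1}$. Le Cam's method gives risk $\Omega(\lambda_1/n)$. ∎

## E Auxiliary Lemmas

For a positive log-concave density $P$, let $\mathcal T_P$ be the increasing triangular (Knothe) map from a standard Gaussian vector $G$ to $P$. It generates each coordinate from its conditional quantile function. Inequality (9) below is due to Bogachev et al. (2005). We include its proof because $\Theta$ may be singular.

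**Lemma E.1.** *Let $P=e^{-\phi}$, where $\phi$ is smooth with bounded Hessian and $\nabla^2\phi\succeq\Theta\succeq0$. Write $\|x\|_\Theta^2=x^\top\Theta x$. For every positive log-concave density $R$,*
$$\mathbb E\|\mathcal T_R(G)-\mathcal T_P(G)\|_\Theta^2\le2\,\mathrm{KL}(R\|P).\tag{9}$$
*If $P'$ satisfies the same conditions as $P$, then $\mathbb E\|\mathcal T_P(G)-\mathcal T_{P'}(G)\|_\Theta^2\le8\,\mathrm{Bh}(P,P')$.*

**Proof.** Put $S=\mathcal T_R\circ\mathcal T_P^{-1}$. The conditional densities are positive and continuous, so $P(x)=R(S(x))\prod_i\partial_iS_i(x)$. Using the Hessian bound and $\log t\le t-1$,
$$\begin{aligned}\mathrm{KL}(R\|P)&=\mathbb E_P\Big[\phi(S)-\phi-\sum_i\log\partial_iS_i\Big]\\&\ge\mathbb E_P\Big[\tfrac12\|S-x\|_\Theta^2+\nabla\phi\cdot(S-x)-\sum_i(\partial_iS_i-1)\Big].\end{aligned}$$
The last two terms cancel after integration by parts. Cutoffs justify this step, because $\partial_iS_i\ge0$ and $S,\nabla\phi\in L^2(P)$. For the second claim, apply (9) twice with $R\propto\sqrt{PP'}$, and use the triangle inequality and (F4). ∎

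For the next lemma, let $X$ be isotropic and log-concave in $\mathbb R^k$, $k\ge2$. Let $\beta$ be an independent Brownian motion, and let $\mathcal F_t$ be generated by $(uX+\beta_u)_{u\le t}$. Put $m_t=\mathbb E[X\mid\mathcal F_t]$ and $\Gamma_t=\mathrm{Cov}(X\mid\mathcal F_t)$.

We use the following results from Klartag & Lehec (2024). The process $m_t$ is a continuous martingale converging to $X$, with quadratic variation $\int_0^t\Gamma_u^2du$. The process $\Gamma_t$ is continuous and satisfies $\Gamma_t\preceq I/t$. By their Theorem 61,
$$\mathbb P\big(\exists u\le t:\|\Gamma_u\|_{op}\ge2\big)\le e^{-1/(Ct)}\qquad\text{for }t\le1/(C\log^2k).\tag{10}$$

**Lemma E.2.** *Let $X$ be centered and log-concave in dimension at most $5n$, with covariance at most $aI$. Let $M$ be any random variable, and let $Y=X+\sqrt s\,\xi$ with $\xi$ independent of $(X,M)$. Then*
$$s\,\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y\mid M)\|\gamma_s)\le Cg^2a\,\big(\mathrm{MI}(X;M,Y)+1/n\big).$$

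**Proof.** Put $M'=(M,Y)$. The Gaussian log-Sobolev inequality and Tweedie's formula bound the left side by $\frac12\mathbb E\|\mathbb E[X\mid M']\|^2$. To bound this quantity, we may whiten $X$ and append independent Gaussian coordinates. So assume that $X$ is isotropic in dimension $5n$ and $a=1$.

Take $\beta$ independent of $(X,M')$. Choose $t_0=c/g^2$ so that (10) applies and its right side is at most $n^{-2}$. Let $\sigma$ be the first time in $[0,t_0]$ at which $\|\Gamma_t\|_{op}\ge2$, and let $\sigma=\infty$ if there is none. Set $\widetilde X=m_\sigma$. Then
$$\mathbb E\|X-\widetilde X\|^2=\mathbb E[\mathrm{tr}\,\Gamma_\sigma;\ \sigma<\infty]\le10/n .$$

The stopped martingale has quadratic variation at most $vI$, where $v=4t_0+1/t_0\le Cg^2$. Hence $\mathbb Ee^{\langle y,\widetilde X\rangle}\le e^{v\|y\|^2/2}$ for all $y$. The Donsker–Varadhan inequality, applied conditionally on $M'$, and data processing give
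$$\mathbb E\|\mathbb E[\widetilde X\mid M']\|^2\le2v\,\mathrm{MI}(\widetilde X;M')\le2v\,\mathrm{MI}(X;M').$$
Combining the last two displays proves the lemma. ∎
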